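\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A Greedy Choice of Weights for Polynomial Least Squares\\
with Nearly Optimal Worst-Case Lebesgue Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to compute weights that make a least squares problem well
conditioned. For consistent data, the Lebesgue constant of a weighting is
the largest factor by which the mixed condition number of a linear function
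of the solution exceeds its best value over all weight matrices. We give a
deterministic greedy method that assigns weights to fewer than $3n$ rows of
an $m\times n$ matrix of full column rank in $O(mn^2\log n)$ exact
arithmetic operations. For univariate polynomial fitting on arbitrary
distinct real or complex nodes, the resulting Lebesgue constant is
$O(\log n\sqrt{\log\log n})$. For total degree $k$ in a fixed number $d\ge2$
of variables, on arbitrary unisolvent nodes, it is
$O(k^{(d-1)/2}\sqrt{\log k})$. In the worst case over the nodes, both bounds
are optimal except for their last factor. The earlier bound for arbitrary
nodes is $O(\sqrt n)$. Some structure is necessary: for general matrices,
the best mixed condition number over diagonal weights cannot be approximated
within $n^{1/2-\varepsilon}$ in polynomial time unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction} \label{secIntro}

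The subject of this paper is the choice of weights that make a linear least
squares problem insensitive to componentwise errors in its data.

Let $A\in\R^{m\times n}$ have full column rank and let $W$ be symmetric and
positive definite. The weighted least squares problem
\begin{equation} \label{eqnWLS}
\min_{\vc x}\,(A\vc x-\vc b)^\T W(A\vc x-\vc b)
\end{equation}
has the solution $\vc x=A_W^\dagger\vc b$, where
$A_W^\dagger=(A^\T WA)^{-1}A^\T W$. Extending work of Baboulin and Gratton
\cite{BG09}, Diao, Liang and Qiao \cite{DLQ17} found the mixed and
componentwise condition numbers of a linear function $L^\T\vc x$. When the
data are consistent, that is, $\vc b=A\vc x$, their mixed condition number is
\begin{equation} \label{eqnK}
\mathcal K_\infty(L,W)=\big\|\,|L^\T A_W^\dagger|\,\vc t\,\big\|_\infty,
\qquad \vc t=|A|\,|\vc x|+|\vc b| .
\end{equation}
The componentwise number $\mathcal K_c(L,W)$ is obtained by dividing each
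column of $L$ by the corresponding entry of $L^\T\vc x$, assumed nonzero.
For arbitrary $\vc b$, the same expression measures the sensitivity when $A$
is exact and $|\Delta\vc b|\le\epsilon\,\vc t$ for a given vector $\vc t$.

Such formulas evaluate a given $W$. They leave open how small the condition
numbers can be made, and whether a good $W$ can be found at a cost comparable
to that of solving (\ref{eqnWLS}). A single $W$ should serve every $L$. In
polynomial fitting, for example, the same fit supplies values, derivatives,
integrals and coefficients. We shall see that the loss incurred by using one
$W$ for all $L$ is exactly the Lebesgue constant $\Lambda$, which is the
infinity norm of the projector $AA_W^\dagger$ after the rows are scaled by
$\vc t$.

We recall what is known about this constant. The optimal designs of Kiefer
and Wolfowitz \cite{KW60} give $\Lambda\le\sqrt n$ for every matrix, which is
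the Kadec--Snobar bound. Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU}
obtained $O(\sqrt n)$ with $2n$ samples, and showed that this order is sharp
for general spaces. For polynomials, least squares on an admissible mesh has
a bound of the order of the square root of the size of the mesh \cite{CL08}.
Fekete points have the bound $n$, and their approximations are computed by
pivoted factorizations \cite{BDSV10}. Much better constants are known on
special domains. For degree $k$, the best order is $\log k$ on an interval
\cite{DL93} and $k^{(d-1)/2}$ on the ball in $\R^d$, $d\ge2$
\cite{Su84,Xu01}. We know of no published bound of order below $\sqrt n$ for
arbitrary nodes. For incidence matrices of graphs, Goranci, Henzinger,
R\"acke and Sricharan \cite{GHRS26} recently proved the existence of weights
with a logarithmic bound in the related problem of oblivious routing.

In this paper we analyze a simple rule: repeatedly increase the weight of
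the row in which the projector has the largest absolute row sum. The method
has an integer parameter $1\le p\le n$, takes $O(mn^2\log n)$ operations, and
gives nonzero weights to fewer than $n+2p$ rows. We prove that its output
satisfies
\begin{equation} \label{eqnMain}
\Lambda\le18\,\xi\sqrt{1+\ln\xi},\qquad \xi=\alpha n/p,
\end{equation}
where $\alpha$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Matrix of full column rank & $\alpha$\\
\hline
polynomials of degree less than $n$, distinct nodes in $\C$ & $2+\log_2n$\\
displacement rank at most $r$, distinct nodes in $\C$
 & $\sqrt r\,(2+\log_2(n/r))$\\
total degree at most $k$, nodes in $\C^d$, $d\ge2$
 & $8\binom{k+d}{d-1}^{1/2}$\\
\hline
\end{tabular}
\end{center}
The bounds do not depend on the number of nodes, on their positions, or on
the scaling of the rows. The method works on the matrix alone and is not
told its structure. For $p=n$, the two polynomial cases come within a factor
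$O(\sqrt{\log\alpha})$ of the lower bounds for the interval and the ball.

Several ingredients have earlier sources. The starting weights come from
Fedorov's exchange method \cite{Fe72}, analyzed in \cite{MSTX19}. The greedy
step resembles that of Wynn \cite{Wy70}, with the row sum in place of the
variance, and maximizing the Lebesgue function has been used to place
interpolation points \cite{VHS14}. Estimates for the absolute value of a
projector underlie the localization of electrical flows \cite{SRS18}. Our
proof also uses radial isotropic scaling \cite{Ba98,Fo02}, a comparison of
Christoffel functions of two degrees as in \cite{BV19}, and determinants as
potentials as in \cite{CMP20}. Its decomposition into scales follows the
classical estimates of Fourier Lebesgue constants \cite{Yu75}. The main new
step is to bound the row sums by derivatives of potentials that are built,
after the run, from the final weights.

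Section~\ref{secLeb} relates the condition numbers to the Lebesgue constant.
The method is presented and analyzed in Section~\ref{secGreedy}, and the
values of $\alpha$ are derived in Section~\ref{secDecay}.
Section~\ref{secLower} gives lower bounds, including the hardness result for
general matrices.

\section{Condition Numbers and the Lebesgue Constant} \label{secLeb}

From now on matrices may be complex, in which case the transposes in
$A_W^\dagger$ become conjugate transposes. We write $D_{\vc w}$ for
$\mathrm{diag}(\vc w)$, and inequalities between vectors hold componentwise.
A vector $\vc w\ge0$ is \emph{admissible} if $A^*D_{\vc w}A$ is nonsingular.
A zero weight drops an equation. By continuity, it can be replaced by a small
positive weight with an arbitrarily small change in the condition numbers.

\begin{definition}
For admissible $\vc w$, let
\[
H(\vc w)=A(A^*D_{\vc w}A)^{-1}A^*,\qquad
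\Lambda_i(\vc w)=\sum_{j=1}^m|H_{ij}(\vc w)|\,w_j .
\]
The Lebesgue constant is
$\Lambda(\vc w)=\max_i\Lambda_i(\vc w)=\|H(\vc w)D_{\vc w}\|_\infty$.
\end{definition}

The following form of Lebesgue's lemma explains its role.

\begin{lemma} \label{lemRatio}
Let $\vc b=A\vc x$ and $\vc t>0$. Let $\Lambda$ be the Lebesgue constant of
$\vc w$ for the matrix $D_{\vc t}^{-1}A$, and put
$W=D_{\vc t}^{-2}D_{\vc w}$. Then, for every $L$ and every positive definite
$W'$, diagonal or not,
\[
\mathcal K_\infty(L,W)\le\Lambda\,\mathcal K_\infty(L,W'),\qquad
\mathcal K_c(L,W)\le\Lambda\,\mathcal K_c(L,W').
\]
The first inequality fails for some $L$ and $W'$ if $\Lambda$ is replaced by
a smaller number.
\end{lemma}

\pf
If $H$ belongs to the scaled matrix, then
$AA_W^\dagger=D_{\vc t}HD_{\vc w}D_{\vc t}^{-1}$, so that
$(|AA_W^\dagger|\,\vc t)_i=\Lambda_it_i$. Since $A_{W'}^\dagger A=I$,
\[
|L^\T A_W^\dagger|\,\vc t
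\le|L^\T A_{W'}^\dagger|\,|AA_W^\dagger|\,\vc t
\le\Lambda\,|L^\T A_{W'}^\dagger|\,\vc t ,
\]
which gives both inequalities. Now let $L^\T$ be a row $i$ of $A$ with
$\Lambda_i=\Lambda$. Then $\mathcal K_\infty(L,W)=\Lambda t_i$. If $W'$ tends
to the diagonal matrix with ones on $n$ independent rows including row $i$,
and zeros elsewhere, then $\mathcal K_\infty(L,W')$ tends to $t_i$.
\eop

It therefore suffices to make the Lebesgue constant small. The matrix classes
treated below are all closed under nonzero row scaling.

We shall use the standard identities
\begin{equation} \label{eqnId}
\sum_jw_j|H_{ij}|^2=H_{ii}
=\frac{\partial}{\partial w_i}\ln\det(A^*D_{\vc w}A),\qquad
w_iH_{ii}\le1,\qquad \sum_iw_iH_{ii}=n .
\end{equation}
Adding $\delta$ to $w_i$ multiplies the determinant by $1+\delta H_{ii}$, and
\begin{equation} \label{eqnSM}
H(\vc w+\delta\vc e_i)
=H-\frac{\delta}{1+\delta H_{ii}}\,H\vc e_i\vc e_i^\T H .
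\end{equation}
In particular, no diagonal entry of $H$ increases when a weight is increased.

\section{A Greedy Method for Choosing the Weights} \label{secGreedy}

The method has two stages. The first makes the diagonal of $H$ small, and the
second acts on the row sums.

\begin{algorithm} \label{algGreedy}
Weights for a matrix $A$ of full column rank, given $1\le p\le n$.
\begin{algorithmic}
\STATE Select $n$ rows successively, each having the largest component
orthogonal to those already selected;
\STATE Give weight $p$ to the first of them, $1$ to the others, and $0$ to
the remaining rows;
\WHILE{$H_{ii}(\vc w)>2n/p$ for some $i$}
\STATE $w_i\leftarrow w_i+1$;
\STATE Find $j$ with $w_j>0$ minimizing the updated $H_{jj}(\vc w)$, and set
$w_j\leftarrow w_j-1$;
\ENDWHILE
\STATE $\vc w^0=\vc w$;
\FOR{$s=0,1,\ldots,p-1$}
\STATE Find $i_s$ maximizing $\Lambda_i(\vc w^s)$, and set
$\vc w^{s+1}=\vc w^s+\dfrac p{2n}\,\vc e_{i_s}$;
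\ENDFOR
\STATE Return the vector among $\vc w^0,\ldots,\vc w^{p-1}$ with the smallest
Lebesgue constant.
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lemCost}
Algorithm~\ref{algGreedy} takes $O(mn^2\log(2n))$ operations, and its output
has at most $n+2p-2$ nonzero entries. Moreover,
\[
\|\vc w^0\|_1=n+p-1,\qquad H_{ii}(\vc w^s)\le2n/p,\qquad
\Lambda(\vc w^0)\le2n/\sqrt p .
\]
\end{lemma}

\pf
In the first stage the weights are integers. After an increment their sum is
$n+p$, so (\ref{eqnId}) shows that the selected $j$ has $H_{jj}\le n/(n+p)$.
One exchange therefore multiplies $\det(A^*D_{\vc w}A)$ by at least
\[
\Big(1+\frac{2n}p\Big)\frac p{n+p}\ge\frac32 .
\]
Let $\rho_1,\ldots,\rho_n$ be the lengths of the orthogonal components in the
initial selection. The determinant starts at a value of at least
$\prod_l\rho_l^2$. In the associated orthonormal basis, the $l$th coordinate
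of every row has modulus at most $\rho_l$. By Hadamard's inequality, the
determinant never exceeds $(2n)^n\prod_l\rho_l^2$. Hence there are
$O(n\log(2n))$ exchanges.

We store $(A^*D_{\vc w}A)^{-1}$, the diagonal of $H$, and the at most $3n$
columns of $H$ that have nonzero weight. Initialization costs $O(mn^2)$. By
(\ref{eqnSM}), changing one weight costs $O(mn)$, as does evaluating all the
$\Lambda_i$.

The bound on $H_{ii}$ holds at the end of the first stage and persists because
the weights then only increase. Finally, the Cauchy--Schwarz inequality and
(\ref{eqnId}) give
$\Lambda_i(\vc w^0)^2\le H_{ii}\|\vc w^0\|_1\le4n^2/p$.
\eop

The Lebesgue constant need not decrease at each step of the second stage. We
show instead that it cannot stay large while much weight is being added. The
required property of $A$ is the following.

\begin{definition} \label{defDecay}
A number $\alpha\ge1$ is a \emph{decay bound} for $A$ if
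\begin{equation} \label{eqnDecay}
\int\sum_iX_i(\vc v(\tau))^2\,v_i'(\tau)\,d\tau
\le\alpha^2\,\|\sg\|_1\ln\frac1\epsilon ,\qquad
X_i(\vc v)=\sum_{j\ne i}|H_{ij}(\vc v)|\sqrt{v_j\sigma_j},
\end{equation}
for every admissible $\sg$, every $0<\epsilon<1$, and every continuous,
piecewise linear, componentwise nondecreasing path $\vc v(\tau)$ on a compact
interval with $\epsilon\sg\le\vc v(\tau)\le\sg$.
\end{definition}

\begin{theorem} \label{thmGreedy}
If $\alpha$ is a decay bound for $A$ and $\xi=\alpha n/p$, then the output of
Algorithm~\ref{algGreedy} satisfies
$\Lambda(\vc w)\le18\,\xi\sqrt{1+\ln\xi}$.
\end{theorem}

\pf
Let $\beta=\min_{s<p}\Lambda(\vc w^s)$, which we may assume exceeds $2$. Put
\[
\sg=\vc w^p,\qquad \epsilon=\beta^{-2},\qquad
\theta=1-\|\vc w^0\|_1/\|\sg\|_1 .
\]
The second stage adds the total weight $p^2/(2n)$, so
$1/\theta\le1+4n^2/p^2\le5n^2/p^2$. Let $\vc w(\tau)$, $0\le\tau\le p$,
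interpolate the iterates linearly, and define
$\vc v(\tau)=\max\{\vc w(\tau),\epsilon\sg\}$ componentwise. This is a path as
in Definition~\ref{defDecay}, and
\begin{equation} \label{eqnMass}
\int_0^p\sum_iv_i'(\tau)\,d\tau
=\|\sg\|_1-\|\vc v(0)\|_1\ge(\theta-\epsilon)\|\sg\|_1 .
\end{equation}

We claim that $X_i(\vc v(\tau))^2\ge(\beta-2)^2/8$ whenever $s<\tau<s+1$ and
$v_i'(\tau)>0$. Write $\vc w=\vc w^s$, $\vc v=\vc v(\tau)$ and
$\lambda=\Lambda(\vc w)\ge\beta$. Necessarily $i=i_s$, and
\[
v_i=w_i+\delta\ \hbox{ with }\ 0\le\delta\le\frac p{2n},\qquad
0\le v_j-w_j\le\epsilon\sigma_j\ \hbox{ for }j\ne i .
\]
Choose $\vc f$ with entries of modulus one such that
$\vc g=H(\vc w)D_{\vc w}\vc f$ has $g_i=\lambda$. Because row $i$ has the
largest row sum, $\|\vc g\|_\infty=\lambda$. The vector $\vc g$ lies in the
range of $A$ and satisfies the normal equations
$A^*D_{\vc w}\vc g=A^*D_{\vc w}\vc f$. Consequently,
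\begin{equation} \label{eqnRep}
\vc g=H(\vc v)D_{\vc v}\vc g=H(\vc v)\vc h,\qquad
\vc h=D_{\vc w}\vc f+D_{\vc v-\vc w}\,\vc g .
\end{equation}
For $j\ne i$, the Cauchy--Schwarz inequality gives
\[
|h_j|^2\le\big(w_j+(v_j-w_j)\lambda\big)^2
\le v_j\big(w_j+(v_j-w_j)\lambda^2\big)
\le v_j\sigma_j(1+\epsilon\lambda^2).
\]
For $j=i$ we have $w_iH_{ii}(\vc v)\le1$. Also $\delta H_{ii}(\vc w)\le1$ by
Lemma~\ref{lemCost}, so (\ref{eqnSM}) and monotonicity give
\[
\delta H_{ii}(\vc v)\le
\frac{\delta H_{ii}(\vc w)}{1+\delta H_{ii}(\vc w)}\le\frac12 .
\]
The $i$th component of (\ref{eqnRep}) now yields
\[
\lambda\le1+\frac\lambda2+X_i(\vc v)\sqrt{1+\epsilon\lambda^2}.
\]
The function $(\lambda-2)/\sqrt{1+\epsilon\lambda^2}$ increases with
$\lambda>0$, and its value at $\beta$ is $(\beta-2)/\sqrt2$. This proves the
claim.

Inserting the claim and (\ref{eqnMass}) into (\ref{eqnDecay}), we get
$(\beta-2)^2(\theta-\beta^{-2})\le16\alpha^2\ln\beta$. Hence
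$\theta(\beta-2)^2\le1+16\alpha^2\ln\beta$, and
\begin{equation} \label{eqnBeta}
\frac{(\beta-2)^2}{1+16\ln\beta}\le5\xi^2 .
\end{equation}
The left side increases for $\beta\ge2$. Put $y=1+\ln\xi\ge1$. At
$\beta=18\xi\sqrt y$ the numerator is at least $256\,\xi^2y$. There we also
have $\ln\beta\le3y$, so the denominator is at most $49y$. Since $256/49>5$,
the theorem follows from (\ref{eqnBeta}).
\eop

\section{Decay Bounds for Structured Matrices} \label{secDecay}

For $B\in\C^{m\times N}$, let $B\cdot A$ denote the complex span of the
entrywise products of a column of $B$ and a column of $A$. We say that $B$ is
in \emph{general position} if every set of at most $N$ of its rows is
linearly independent. We show that $A$ has a small decay bound when $B\cdot A$
is only slightly larger than the range of $A$ for suitable such matrices $B$.

Let $\vc b_i^\T$ be the rows of a matrix $B$ in general position. Any
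nonsingular $N\times N$ matrix $S$ defines unit vectors and correlations
\begin{equation} \label{eqnC}
\vc u_i=S\vc b_i/\|S\vc b_i\|_2,\qquad
c_{ij}=|\vc u_j^*\vc u_i|^2\in[0,1].
\end{equation}
One may think of rows $i$ and $j$ as close when $c_{ij}$ is near one. The
first lemma bounds the distant part of each row of $H$ by the derivative of a
potential.

\begin{lemma} \label{lemPotential}
For the correlations (\ref{eqnC}), there is a smooth function $\Psi$ on the
positive vectors such that, for all $\vc v>0$ and $a>0$,
\[
\sum_jv_j|H_{ij}(\vc v)|^2(1-c_{ij})\le\frac{\partial\Psi}{\partial v_i},
\qquad
\Psi(a\vc v)=\Psi(\vc v)+\big(\dim(B\cdot A)-n\big)\ln a .
\]
\end{lemma}

\pf
Let $U_q$ be the diagonal matrix of the $q$th components of
$\vc u_1,\ldots,\vc u_m$. Let the columns of $\hat A$ be a basis for the sum
of the ranges of $U_1A,\ldots,U_NA$. This space is a row scaling of
$B\cdot A$ and has the same dimension. Define
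\[
\Psi(\vc v)=\ln\det(\hat A^*D_{\vc v}\hat A)-\ln\det(A^*D_{\vc v}A).
\]
The scaling identity is immediate.

Let $P$ and $\hat P$ be the orthogonal projectors onto the ranges of
$D_{\vc v}^{1/2}A$ and $D_{\vc v}^{1/2}\hat A$. Then
$P_{ij}=\sqrt{v_iv_j}\,H_{ij}$ and
$v_i\,\partial\Psi/\partial v_i=\hat P_{ii}-P_{ii}$. The Hermitian matrix
$Q=\sum_qU_qPU_q^*$ has entries $Q_{ij}=P_{ij}\,\vc u_j^*\vc u_i$ and
satisfies $\hat PQ=Q$. Therefore $\hat P-2Q+Q^2=(\hat P-Q)^2$ is positive
semidefinite, and its $i$th diagonal entry gives
\[
P_{ii}-\sum_j|P_{ij}|^2c_{ij}\le\hat P_{ii}-P_{ii}.
\]
Substitute $P_{ii}=\sum_j|P_{ij}|^2$ on the left and divide by $v_i$.
\eop

The second lemma chooses $S$ so that little weight lies close to any row. It
is a variant of the scaling theorem of Barthe and Forster \cite{Ba98,Fo02}.

\begin{lemma} \label{lemSpread}
Let $B\in\C^{m\times N}$ be in general position, $\sg>0$ and $\zeta>1$. Then
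$S$ can be chosen so that
\[
\sum_{j\ne i}\sigma_jc_{ij}\le\zeta\|\sg\|_1/N\qquad\hbox{for every }i .
\]
\end{lemma}

\pf
We may assume $\|\sg\|_1=1$. For $0<\delta<1$, let
$s_j=(1-\delta)\min\{N\sigma_j,1\}$. The vector $\vc s$ is interior to the
polytope $\{\vc z\in[0,1]^m:\sum_jz_j\le N\}$, whose vertices are the
indicator vectors of the sets $I$ with $|I|\le N$. For $\vc y\in\R^m$, put
$G(\vc y)=I_N+\sum_je^{y_j}\vc b_j\vc b_j^*$. By the Cauchy--Binet formula,
\[
\det G(\vc y)=\sum_{|I|\le N}g_I\exp\Big(\sum_{j\in I}y_j\Big),
\]
where the Gram determinants $g_I$ are positive. It follows that
$\ln\det G(\vc y)-\vc s^\T\vc y$ tends to infinity with $\|\vc y\|_2$, and so
has a minimizer. There $s_j=e^{y_j}\vc b_j^*G^{-1}\vc b_j$. Taking
$S=G^{-1/2}$, we get $\sum_js_j\vc u_j\vc u_j^*=I_N-G^{-1}$, whence
\begin{equation} \label{eqnIso}
\sum_js_jc_{ij}\le1\qquad\hbox{for every }i .
\end{equation}

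Fix $i$. By (\ref{eqnIso}), the indices $j$ with $N\sigma_j<1$ contribute at
most $1/(N(1-\delta))$ to the sum in the lemma. If $N\sigma_j\ge1$ and
$j\ne i$, then $s_j=1-\delta$, and (\ref{eqnIso}) for row $j$ gives
$s_ic_{ij}\le\delta$. These indices contribute at most $\delta/s_i$. It
remains to take $\delta$ small.
\eop

\begin{theorem} \label{thmGrowth}
Let $B_l\in\C^{m\times N_l}$, $1\le l\le J$, be in general position, with
$\dim(B_l\cdot A)\le n+r_l$. Put $N_0=1$ and $r_{J+1}=n$. Then every
$\alpha\ge1$ satisfying
\[
\alpha\ge\sum_{l=1}^{J+1}\sqrt{r_l/N_{l-1}}
\]
is a decay bound for $A$.
\end{theorem}

\pf
Fix $\sg$, $\epsilon$ and a path as in Definition~\ref{defDecay}. Rows with
$\sigma_i=0$ do not affect (\ref{eqnDecay}), and deleting them preserves the
hypotheses. So assume $\sg>0$, and let $\zeta>1$.

For $1\le l\le J$, choose correlations $c^{(l)}_{ij}$ for $B_l$ by
Lemma~\ref{lemSpread}, and let $\Psi_l$ be the potential from
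Lemma~\ref{lemPotential}. Set $c^{(0)}_{ij}=1$, $c^{(J+1)}_{ij}=0$ and
$\Psi_{J+1}(\vc v)=\ln\det(A^*D_{\vc v}A)$. The inequality of
Lemma~\ref{lemSpread} then holds also for $l=0$. By (\ref{eqnId}), that of
Lemma~\ref{lemPotential} holds also for $l=J+1$.

For $a,b\in[0,1]$ we have $a-b\le a(1-b)\le\sqrt{a(1-b)}$. Thus
\[
1=\sum_{l=1}^{J+1}\big(c^{(l-1)}_{ij}-c^{(l)}_{ij}\big)
\le\sum_{l=1}^{J+1}\sqrt{c^{(l-1)}_{ij}\big(1-c^{(l)}_{ij}\big)} .
\]
Multiplying by $|H_{ij}|\sqrt{v_j\sigma_j}$, summing over $j\ne i$, and
applying the Cauchy--Schwarz inequality for each $l$, we obtain
\begin{align}
X_i(\vc v)&\le\sum_{l=1}^{J+1}
\Big(\sum_jv_j|H_{ij}|^2\big(1-c^{(l)}_{ij}\big)\Big)^{1/2}
\Big(\sum_{j\ne i}\sigma_jc^{(l-1)}_{ij}\Big)^{1/2}\nonumber\\
&\le\sum_{l=1}^{J+1}\Big(\frac{\zeta\|\sg\|_1}{N_{l-1}}\,
\frac{\partial\Psi_l}{\partial v_i}\Big)^{1/2}. \label{eqnX}
\end{align}
Each $\Psi_l$ is nondecreasing in every variable. Along the path, therefore,
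\[
\int\sum_i\frac{\partial\Psi_l}{\partial v_i}\,v_i'(\tau)\,d\tau
\le\Psi_l(\sg)-\Psi_l(\epsilon\sg)\le r_l\ln\frac1\epsilon .
\]
Now apply Minkowski's inequality to (\ref{eqnX}), in the space $L^2$ of
functions of $(i,\tau)$ with the measure $v_i'(\tau)\,d\tau$. This gives
(\ref{eqnDecay}) with $\zeta\alpha^2$ in place of $\alpha^2$, and we let
$\zeta\to1$.
\eop

We can now prove the bounds announced in the introduction.

\begin{corollary} \label{colDisp}
Let $A$ have full column rank. Suppose that $\mathrm{rank}(ZA-AF)\le r$, where
$1\le r\le n$, $Z$ is diagonal with distinct complex entries $z_i$, and $F$ is
any $n\times n$ matrix. Then the output of Algorithm~\ref{algGreedy} satisfies
(\ref{eqnMain}) with $\alpha=\sqrt r\,(2+\log_2(n/r))$.
\end{corollary}

\pf
Let $B_l$ be the Vandermonde matrix of the $z_i$ with $N_l=4^l$ columns. It is
in general position. If $V$ is the range of $A$, then $ZV\subseteq V+E$ for a
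space $E$ of dimension at most $r$. By induction,
$Z^jV\subseteq V+E+\cdots+Z^{j-1}E$, so we can take $r_l=4^lr$. Choose $J$
with $4^J\le n/r<4^{J+1}$. Each of the $J+1$ terms in Theorem~\ref{thmGrowth}
is at most $2\sqrt r$, and Theorem~\ref{thmGreedy} applies.
\eop

The case $r=1$ includes polynomials of degree less than $n$ in any basis. It
also includes trigonometric polynomials, with $z_i$ on the unit circle, and
Cauchy matrices, which arise in rational fitting with fixed poles. For all of
these, $p=n$ gives $\Lambda=O(\log n\sqrt{\log\log n})$.

\begin{corollary} \label{colMulti}
Let $\phi_1,\ldots,\phi_n$ be a basis of the polynomials of total degree at
most $k$ in $d\ge2$ variables, and let $\vc z_1,\ldots,\vc z_m\in\C^d$. Suppose
that $A$ is a nonzero row scaling of $[\phi_j(\vc z_i)]$ and has full column
rank. Then the output of Algorithm~\ref{algGreedy} satisfies (\ref{eqnMain})
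with $\alpha=8\binom{k+d}{d-1}^{1/2}$.
\end{corollary}

\pf
Put $q=(k+1)/d$ and $s=n/q=\binom{k+d}{d-1}$. Let $k_l=4^l-1$, and let $J\ge0$
be the largest integer with $k_J\le q$. Let $B_l$ be the matrix of values of
the monomials of degree at most $k_l$ at the nodes.

For fixed $\sg$, $\epsilon$ and path, the left side of (\ref{eqnDecay}) is
continuous under small changes of the nodes. The node configurations for which
some $B_l$ is not in general position form a proper algebraic subset of
$\C^{md}$. In proving (\ref{eqnDecay}), we may thus assume that every $B_l$ is
in general position.

We have $N_l=\binom{k_l+d}d\ge\binom{k_l+2}2\ge16^l/2$. For $l\le J$,
\[
\dim(B_l\cdot A)\le\binom{k+k_l+d}d
=n\prod_{j=1}^{k_l}\Big(1+\frac d{k+j}\Big)
\le ne^{k_l/q}\le n+2sk_l .
\]
So we can take $r_l\le2s\,4^l$, and this bound also holds for
$r_{J+1}=n=sq$. The $l$th term in Theorem~\ref{thmGrowth} is at most
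$4\sqrt s/2^{l-1}$, and the sum is at most $8\sqrt s$. Again
Theorem~\ref{thmGreedy} applies.
\eop

Combining these results with Lemma~\ref{lemRatio} answers the question about
condition numbers.

\begin{corollary} \label{colCond}
Let $A$ and $\alpha$ be as in Corollary~\ref{colDisp} or \ref{colMulti}, with
$\vc b=A\vc x$ and $\vc t>0$. In $O(mn^2\log(2n))$ operations one can compute
a diagonal $W\ge0$ with fewer than $3n$ nonzero entries such that,
simultaneously for all $L$,
\[
\mathcal K_\infty(L,W)\le18\,\alpha\sqrt{1+\ln\alpha}\;
\inf_{W'}\mathcal K_\infty(L,W').
\]
The infimum is over all positive definite matrices, and the same inequality
holds for $\mathcal K_c$.
\end{corollary}

The results also extend to compact sets. Let $\Omega\subset\C^d$ be compact,
and suppose that no nonzero polynomial of degree at most $k$ vanishes on it.
On a sufficiently fine finite subset, every such polynomial attains at least
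half of its maximum modulus. Applied to that subset,
Algorithm~\ref{algGreedy} gives a least squares projection on $C(\Omega)$ that
uses fewer than $n+2p$ function values and has norm at most twice the bound
(\ref{eqnMain}). In particular, for fixed $\varepsilon>0$ and large $k$, the
orders stated in the abstract are reached with $(1+\varepsilon)n$ values.

\section{Lower Bounds} \label{secLower}

We first compare (\ref{eqnMain}) with what any linear method can do. Every
projection onto the polynomials of degree at most $k$ has uniform norm at least
$c\log k$ on $[-1,1]$ (see \cite{DL93}), and at least $c_dk^{(d-1)/2}$ on the
unit ball of $\R^d$, $d\ge2$ \cite{Su84}. Take the nodes to be a fine subset as
above. Any left inverse $Y$ of $A$ defines a projection of norm at most
$2\|AY\|_\infty$, so $\|AY\|_\infty$ is at least half of these bounds. Thus, for
fixed $d$, the order of $\alpha$ cannot be lowered in either polynomial case.

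In one variable, the dependence on $n/p$ is also sharp up to logarithmic
factors. Take as nodes the $m$th roots of unity, where $m=n+2p-1$. A left inverse
$Y$ that uses at most $n+2p-2$ rows omits some row $i$. The orthogonal
projection $\vc g$ of $\vc e_i$ onto the range of $A$ has $g_i=n/m$ and
$|g_j|\le(2p-1)/m$ for $j\ne i$. Since $\vc g=AY\vc g$, we get
$\|AY\|_\infty\ge n/(2p-1)$.

We now turn to general matrices. By Lemmas~\ref{lemRatio} and \ref{lemCost},
the first stage with $p=n$ approximates the best condition number within
$2\sqrt n$. Its weights are small integers, so for rational data it runs in
polynomial time in the bit model too. The exponent cannot be improved.

\begin{theorem} \label{thmHard}
Fix $0<\varepsilon<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no
polynomial time algorithm, given rational $A$, $L$ and $\vc b=A\vc x$,
approximates the infimum of $\mathcal K_\infty(L,W)$ over positive diagonal $W$
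within a factor $n^{1/2-\varepsilon}$.
\end{theorem}

\pf
Petrank \cite{Pe94} proved that the following problem is NP-hard for some
constant $0<\delta<1/4$. We are given triples from a set of $3\nu$ elements,
each element lying in a bounded number of them. We must distinguish the case
in which there are $\nu$ disjoint triples from the case in which there are at
most $(1-4\delta)\nu$. Call these the positive and the negative case.

Add all singletons to the family. It then has $q=O(\nu)$ sets, with indicator
vectors $\vc m_1,\ldots,\vc m_q$. List the sets of any cover $\mathcal C$ in
order. Those contributing three new elements are disjoint triples, and the
others contribute at most two. In the negative case this gives
$3\nu\le2|\mathcal C|+(1-4\delta)\nu$, that is,
\begin{equation} \label{eqnCover}
|\mathcal C|\ge(1+2\delta)\nu .
\end{equation}

\emph{A random matrix.} Let $R=q^{\lceil3/\varepsilon\rceil}$ and $N=R\nu$. Let
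$F$ be an $Rq\times N$ matrix with independent entries uniform on $[-1,1]$. Its
rows $\vc f_i^\T$ are indexed by pairs $i=(a,j)$ with $a\le R$ and $j\le q$.
Below, $C$, $C'$ and $c$ denote positive constants, and we may assume that the
instance is large. With probability tending to one,
\begin{equation} \label{eqnF1}
N/4\le\|\vc f_i\|_2^2\le N,\qquad
|\vc f_i^\T\vc f_{i'}|\le C\sqrt{N\ln N}\quad(i\ne i'),
\end{equation}
and
\begin{equation} \label{eqnF2}
\sum_{i\in T}|\vc f_i^\T\vc v|\ge cN\|\vc v\|_2
\quad\hbox{for all }\vc v\hbox{ and all }|T|\ge(1+\delta)N .
\end{equation}

Here (\ref{eqnF1}) follows from Hoeffding's inequality. For (\ref{eqnF2}), fix a
unit vector $\vc v$ and $0<\tau<1/2$. The density of $\vc f_i^\T\vc v$ is at
most one \cite{Ball86}. So the probability that at least $(1+\delta/2)N$ rows
have $|\vc f_i^\T\vc v|\le\tau$ is at most $2^{Rq}(2\tau)^{(1+\delta/2)N}$.
Outside this event, every sum in (\ref{eqnF2}) is at least $\delta\tau N/2$.
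With probability tending to one, $\|F\|_2=O(\sqrt N)$ \cite{Ve18}, and hence
$\|F\vc u\|_1\le CN\|\vc u\|_2$ for all $\vc u$. Take a net of the unit sphere
with mesh $\delta\tau/(4C)$ and at most $(12C/(\delta\tau))^N$ points. Since
$Rq=O(N)$, a union bound with a small constant $\tau$ proves (\ref{eqnF2}).

Divide $[-1,1]$ into $2^h$ equal intervals, where $N^2\le2^h<2N^2$, and round
each entry to the midpoint of its interval. The rounded matrix can be sampled
directly. It still satisfies (\ref{eqnF1}) and (\ref{eqnF2}), with adjusted
constants $C$ and $c$, with probability tending to one. By the Schwartz--Zippel
lemma, any prescribed $N$ of its rows are independent with probability at least
$1-1/N$.

\emph{The least squares problem.} The unknowns are $\vc z\in\R^N$ and
$\vc y_1,\ldots,\vc y_R\in\R^{3\nu}$, so that $n=4N$. For each $i=(a,j)$, the
matrix $A$ has a row of each of two kinds:
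\[
\vc f_i^\T\vc z\qquad\hbox{and}\qquad\vc m_j^\T\vc y_a-\vc f_i^\T\vc z .
\]
It has full column rank, by (\ref{eqnF2}) and the presence of the singletons.
The $a$th column $\vc l_a$ of $L$ sums the entries of $\vc y_a$. Let $\vc x$
have $\vc z=(1,\ldots,1)^\T$ and all $\vc y_a=0$. Then every entry of $\vc t$
lies in $[N/4,2N]$.

For diagonal $W$ and a given $a$, split the vector
$(A_W^\dagger)^\T\vc l_a=WA(A^\T WA)^{-1}\vc l_a$ into parts $\vc g$ and $\vc h$
according to the two kinds of rows. Its product with $A^\T$ is $\vc l_a$. Hence,
for some $\vc v$,
\begin{equation} \label{eqnFlow}
F^\T(\vc g-\vc h)=0,\qquad
\sum_jh_{(a,j)}\vc m_j=(1,\ldots,1)^\T,\qquad
g_i=w_i\,\vc f_i^\T\vc v ,
\end{equation}
where $w_i$ are the weights of the rows of the first kind. Let $\beta$ be the
maximum over $a$ of $\|\vc g\|_1+\|\vc h\|_1$. Then
$N\beta/4\le\mathcal K_\infty(L,W)\le2N\beta$.

\emph{The positive case.} Fix $\nu$ disjoint triples. For each $a$, keep both
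rows for each of these triples, and keep the row of the second kind for two
singletons inside each triple. With high probability these $n$ rows are
independent. Give them weight one and let the other weights tend to zero. In the
limit, $\vc g=\vc h$ is the indicator vector of the pairs $(a,j)$ with $j$ a
chosen triple. So the infimum is at most $4\nu N$.

\emph{The negative case.} Given $W$, let $T$ index the
$\lceil(1+\delta)N\rceil$ largest $w_i$. For $i\notin T$, (\ref{eqnF2}) gives
\[
|g_i|\le w_i\sqrt N\,\|\vc v\|_2
\le\frac1{c\sqrt N}\sum_{i'\in T}w_{i'}|\vc f_{i'}^\T\vc v|
\le\frac\beta{c\sqrt N}.
\]
Multiplying the first equation of (\ref{eqnFlow}) by $\vc f_i^\T$ and using
(\ref{eqnF1}), we get $|g_i-h_i|\le4C\beta\sqrt{\ln N/N}$. Thus
$|h_i|\le C'\beta\sqrt{\ln N/N}$ outside $T$. Suppose that this bound is less
than $1/q$. By the second equation of (\ref{eqnFlow}), for every $a$ the sets $j$
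with $(a,j)\in T$ then form a cover. By (\ref{eqnCover}), $|T|\ge(1+2\delta)N$, a
contradiction. Therefore $\beta\ge\sqrt{N/\ln N}/(C'q)$.

The bounds on the infimum in the two cases differ by a factor of at least
$\sqrt{N/\ln N}/(16C'q^2)$. Since $q^2\le N^{2\varepsilon/3}$, this exceeds
$n^{1/2-\varepsilon}$ for large instances. An approximation algorithm would thus
decide Petrank's problem with bounded error.
\eop

\section*{Conclusion}

For polynomial fitting with consistent data, a greedy method finds a single
sparse diagonal weighting that serves all linear functions of the solution. Its
cost is that of $O(\log n)$ dense least squares solutions. Its Lebesgue constant
exceeds the best worst-case order by a factor of at most $O(\sqrt{\log\log n})$
in one variable and $O(\sqrt{\log k})$ in a fixed number of variables. We do not
know whether these factors are needed for this method. For general matrices,
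$1/2$ is the best approximation exponent unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. The analysis assumes exact arithmetic, and it
does not treat the additional term in the condition numbers that arises when $A$
is perturbed and the residual is nonzero.

\begin{thebibliography}{99}

\bibitem{BG09} M. Baboulin and S. Gratton, Using dual techniques to derive
componentwise and mixed condition numbers for a linear function of a linear
least squares solution, \emph{BIT} 49 (2009).

\bibitem{Ball86} K. Ball, Cube slicing in $\R^n$,
\emph{Proc. Amer. Math. Soc.} 97 (1986).

\bibitem{Ba98} F. Barthe, On a reverse form of the Brascamp--Lieb inequality,
\emph{Invent. Math.} 134 (1998).

\bibitem{BDSV10} L. Bos, S. De Marchi, A. Sommariva and M. Vianello, Computing
multivariate Fekete and Leja points by numerical linear algebra,
\emph{SIAM J. Numer. Anal.} 48 (2010).

\bibitem{BV19} L. Bos and M. Vianello, Tchakaloff polynomial meshes,
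\emph{Ann. Polon. Math.} 122 (2019).

\bibitem{CL08} J.-P. Calvi and N. Levenberg, Uniform approximation by discrete
least squares polynomials, \emph{J. Approx. Theory} 152 (2008).

\bibitem{CMP20} M. B. Cohen, C. Musco and J. Pachocki, Online row sampling,
\emph{Theory Comput.} 16 (2020).

\bibitem{DL93} R. A. DeVore and G. G. Lorentz,
\emph{Constructive Approximation}, Springer, 1993.

\bibitem{DLQ17} H.-A. Diao, L. Liang and S. Qiao, A condition analysis of the
weighted linear least squares problem using dual norms, arXiv:1705.07439.

\bibitem{Fe72} V. V. Fedorov, \emph{Theory of Optimal Experiments},
Academic Press, 1972.

\bibitem{Fo02} J. Forster, A linear lower bound on the unbounded error
probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).

\bibitem{GHRS26} G. Goranci, M. Henzinger, H. R\"acke and A. R. Sricharan,
Single electrical routing is an optimal oblivious routing, arXiv:2612.36280.

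\bibitem{KW60} J. Kiefer and J. Wolfowitz, The equivalence of two extremum
problems, \emph{Canad. J. Math.} 12 (1960).

\bibitem{KPUU} D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich, Sampling
projections in the uniform norm, arXiv:2401.02220.

\bibitem{MSTX19} V. Madan, M. Singh, U. Tantipongpipat and W. Xie,
Combinatorial algorithms for optimal design, \emph{Proc. COLT}, 2019.

\bibitem{Pe94} E. Petrank, The hardness of approximation: gap location,
\emph{Comput. Complexity} 4 (1994).

\bibitem{SRS18} A. Schild, S. Rao and N. Srivastava, Localization of electrical
flows, \emph{Proc. SODA}, 2018.

\bibitem{Su84} B. S\"undermann, On projection constants of polynomial spaces on
the unit ball in several variables, \emph{Math. Z.} 188 (1984).

\bibitem{VHS14} M. Van Barel, M. Humet and L. Sorber, Approximating optimal
point configurations for multivariate polynomial interpolation,
\emph{Electron. Trans. Numer. Anal.} 42 (2014).

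\bibitem{Ve18} R. Vershynin, \emph{High-Dimensional Probability},
Cambridge University Press, 2018.

\bibitem{Wy70} H. P. Wynn, The sequential generation of $D$-optimum
experimental designs, \emph{Ann. Math. Statist.} 41 (1970).

\bibitem{Xu01} Y. Xu, Representation of reproducing kernels and the Lebesgue
constants on the ball, \emph{J. Approx. Theory} 112 (2001).

\bibitem{Yu75} V. A. Yudin, Behavior of Lebesgue constants,
\emph{Mat. Zametki} 17 (1975).

\end{thebibliography}

\end{document}
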